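\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Bool}{\{0,1\}}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\NRD}{\operatorname{NRD}}
\newcommand{\CSP}{\mathsf{CSP}}
\newcommand{\OR}{\operatorname{OR}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tO}{\widetilde O}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\eps}{\varepsilon}

\title{Forbidding One Weight: Non-Redundancy of\\ Symmetric Boolean CSPs Beyond Balancedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

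\begin{document}
\maketitle

\begin{abstract}
Sharma and Velusamy bound the non-redundancy $\NRD_n(R)$ of a symmetric Boolean
predicate $R$ of arity $r$ between $\Omega(n^{\ell(R)})$ and $O(n^{u(R)})$. Here
$\ell(R)$ comes from the universal-cube test and $u(R)$ from $t$-balancedness. Up to
arity $5$ the two exponents almost always agree. We ask which of them determines, in
arbitrary arity, how far the true exponent lies below the trivial value $r$.

The answer is the cube test. For every non-trivial symmetric predicate, the true saving
in the exponent is between $(r-\ell(R))/8$ and $r-\ell(R)$. The saving $r-u(R)$
certified by balancedness can be exponentially smaller: for infinitely many $r$ there is
a symmetric predicate with $u(R)\ge r-\log_2 r$ and $\NRD_n(R)=O(n^{7r/8})$.

Both results rest on a new upper-bound criterion, which uses a polynomial that vanishes
on $R$ and need not capture any given rejected tuple. It shows that every Boolean
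relation with no tuple of weight $b$, where $1\le b\le r/2$, has non-redundancy
$\tO(n^{r-(b+1)/4})$. When $r$ is sufficiently large in terms of $b$ and $\eps>0$, we
improve this to $O(n^{r-b+\eps})$. The improved exponent is tight up to $\eps$ for every
symmetric predicate whose largest rejected weight is $b$. It gives an analogue, for
arbitrary witness sets, of the Frankl--F\"uredi theorem on one forbidden intersection.
\end{abstract}

\section{Introduction}

A Boolean predicate $R\subseteq\Bool^r$ defines a constraint satisfaction problem
$\CSP(R)$. An instance has $n$ variables, and each constraint applies $R$ to an
$r$-tuple of literals and constants. The predicate is \emph{symmetric} if it accepts or
rejects a tuple according to its Hamming weight. It is \emph{non-trivial} if it accepts
some tuple and rejects some tuple.

\paragraph{Non-redundancy.}
An instance is \emph{non-redundant} if each of its constraints is the only one violated
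by some assignment. The largest number of constraints in such an instance is denoted by
$\NRD_n(R)$. This parameter originates with Bessiere, Carbonnel, and
Katsirelos~\cite{BCK20}. Up to polylogarithmic factors, it determines the size of
sparsifiers for the complementary predicate~\cite{BG25} and the space needed to decide
satisfiability in a stream~\cite{SV26a}. We study the exponent
\[
\alpha(R):=\limsup_{n\to\infty}\frac{\log\NRD_n(R)}{\log n}.
\]
There are only $O(n^r)$ possible constraints, so $\alpha(R)\le r$. We call
$r-\alpha(R)$ the \emph{saving} of $R$.

\paragraph{Two criteria.}
Sharma and Velusamy~\cite{SV26} place the exponent between two integers,
\[
\ell(R)\le\alpha(R)\le u(R).
\]
The lower bound comes from Carbonnel's universal-cube test~\cite{Car22}: $\ell(R)$ is
the arity of the largest OR that can be obtained from $R$ by substitution. The upper
bound $u(R)$ is the least $t$ for which $R$ is \emph{$t$-balanced}. This means that each
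rejected tuple is \emph{captured} by a polynomial of degree at most $t$, that is, by one
that vanishes on $R$ but not on that tuple. Since all commutative rings are allowed,
$u(R)$ is the best exponent that the polynomial method of Chen, Jansen, and
Pieterse~\cite{CJP20} can give. Among symmetric predicates of arity at most $5$, the two
integers differ for only two predicates up to bit-flip, and then by one~\cite{SV26}.

\paragraph{Exponents close to the arity.}
It is known when the saving is zero. A Boolean relation with exactly one rejected tuple
has exponent $r$, and one with several has exponent at most $r-1$~\cite{CJP20}.
Carbonnel~\cite{Car22} proves a similar dichotomy, with a smaller gap, over every finite
domain. For larger savings the two criteria can make very different predictions, which
leads to the question of this paper.

\begin{center}
\emph{Which of the two criteria determines the saving of a symmetric predicate?}
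\end{center}

\subsection{Our results}

The cube test determines the saving up to an absolute constant factor, in every arity.
For predicates of large arity that reject only small weights, it determines the exponent
up to an arbitrarily small error.

\begin{theorem}\label{thm:main}
Let $R$ be a non-trivial symmetric Boolean predicate of arity $r$.
\begin{enumerate}
\item We have $\frac18\bigl(r-\ell(R)\bigr)\le r-\alpha(R)\le r-\ell(R)$.
\item For all $b\ge1$ and $0<\eps<1$ there is $r_0=r_0(b,\eps)$ such that the following
holds. If $r\ge r_0$ and the largest weight rejected by $R$ is $b$, then $\ell(R)=r-b$
and
\[
\Omega(n^{r-b})\le\NRD_n(R)\le O(n^{r-b+\eps}).
\]
\end{enumerate}
\end{theorem}

Balancedness cannot prove either part. To show this, we compute $u$ exactly for
predicates that reject just two weights.

\begin{theorem}\label{thm:degree}
Let $2\le b\le r/2$, and let $R_{r,b}\subseteq\Bool^r$ reject exactly the weights $0$
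and $b$. Then $u(R_{r,b})=r-q$, where $q$ is the largest prime power dividing $b$.
\end{theorem}

The number $q$ can be logarithmic in $b$, while the true saving of $R_{r,b}$ is
$\Theta(b)$. In particular, $u(R)-\alpha(R)$ can be linear in the arity
(Corollary~\ref{cor:gap}).

\paragraph{Upper bounds via annihilators.}
A polynomial that vanishes both on $R$ and on a rejected tuple does not help to capture
that tuple. Our criterion shows that it still bounds the non-redundancy.

\begin{theorem}[Annihilator criterion; symmetric case of Theorem~\ref{thm:ann}]
\label{thm:ann-intro}
Let $R\subseteq\Bool^r$ be symmetric and let $1\le t<r$. If a nonzero multilinear
polynomial of degree $t$ over some field vanishes on $R$, then
$\NRD_n(R)=\tO\bigl(n^{\,r-(r-t+1)/4}\bigr)$.
\end{theorem}

\paragraph{Forbidding one weight.}
A single rejected weight already provides annihilators. In large arity their product
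form gives a nearly optimal bound. Neither statement needs symmetry.

\begin{theorem}\label{thm:slice}
Let $1\le b\le r/2$, and let $R\subseteq\Bool^r$ contain no tuple of weight $b$.
\begin{enumerate}
\item We have $\NRD_n(R)=\tO\bigl(n^{\,r-(b+1)/4}\bigr)$.
\item For every $0<\eps<1$ there is $r_0=r_0(b,\eps)$ such that
$\NRD_n(R)=O(n^{r-b+\eps})$ whenever $r\ge r_0$.
\end{enumerate}
\end{theorem}

The threshold predicate $\{x:|x|>b\}$ has non-redundancy $\Omega(n^{r-b})$, so the
exponent in the second part is best possible up to $\eps$. Our $r_0$ comes from Ramsey's
theorem for hypergraphs and is very large.

\paragraph{A consequence for set systems.}
Sharma and Velusamy compare two extremal problems, one for pairwise intersections and
one for general witness sets~\cite[Section~3.3]{SV26}. For the first, Frankl and
F\"uredi~\cite{FF85} proved that if $b\le r/2$, then a family of $r$-subsets of $[n]$
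with no intersection of size $r-b$ has $O(n^{r-b})$ members. The case of a prime power
$b$ had been settled algebraically by Frankl and Wilson~\cite{FW81}.
Theorem~\ref{thm:slice} extends the bound to general witnesses, with a loss of $n^\eps$
and for $r\ge r_0(b,\eps)$; see Corollary~\ref{cor:sets}.

\paragraph{Techniques and related work.}
We attach to each variable the vector of its values under the witness assignments. An
annihilator gives a linear relation among products of these vectors on every constraint.
We then find a small set $U$ of variables such that certain coordinates of any
constraint can be moved into $U$ without leaving the instance. Applying the relations to
the moved constraints replaces arbitrary variables by variables of $U$, and a dimension
count finishes the proof.

The closest earlier work is by Brakensiek and Guruswami~\cite{BG25} and by Brakensiek,
Conlon, Guruswami, He, Nie, Sankar, and Yu~\cite{BCG26}. The idea of using local
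relations to bound the dimension of witness vectors is theirs. They apply it to linear
relations on specific predicates of small arity. For example, \cite{BCG26} uses
two-query locally decodable codes to lower the bound for the non-symmetric predicate
BoolBCK from $O(n^2)$ to $\tO(n^{3/2})$. Our relations have degree and locality that
grow with $r$. The use of a random set $U$ follows Katz and Trevisan~\cite{KT00}, and
the regularization step is a standard dyadic relative of F\"uredi's
homogenization~\cite{Fur83}. The new ingredients are the two rewriting procedures, which
accumulate a saving over many steps in an arbitrary instance.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and recalls the two known criteria.
Section~\ref{sec:large} illustrates the new criterion and deduces
Theorem~\ref{thm:main} and the corollaries from Theorems~\ref{thm:degree}
and~\ref{thm:slice}. Section~\ref{sec:upper} proves the upper bounds, and
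Section~\ref{sec:degree} proves Theorem~\ref{thm:degree}. Section~\ref{sec:concl}
describes what remains open.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Basic notation}
We write $[r]=\{1,\dots,r\}$, and $|x|$ is the Hamming weight of $x$. Asymptotic
statements are for $n\to\infty$ with all other parameters fixed. The notation $\tO$
hides a factor $(\log n)^{O(1)}$, where the exponent may depend on $r$. Polynomials are
evaluated only on Boolean inputs and are taken to be multilinear. Vectors are multiplied
coordinatewise, so every $0/1$ vector equals its own square.

\subsection{The two known criteria}
Let $R\subseteq\Bool^r$ be non-trivial, and let $\OR_k=\Bool^k\setminus\{0^k\}$.

\paragraph{The cube test.}
The number $\ell(R)$ is the largest $k$ for which $\OR_k$ is obtained from $R$ by
substituting literals and constants for its arguments. For $k\ge2$, such a substitution
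is the same as a failure of the universal $k$-cube operation to preserve $R$. One
$\OR_k$ constraint on each $k$-set of variables forms a non-redundant instance. Hence
$\NRD_n(R)=\Omega(n^{\ell(R)})$.

\paragraph{Balancedness.}
We use $t$-balancedness only through the following characterization, which the reader
may take as its definition.

\begin{theorem}[{\cite[Section~4]{SV26}}]\label{thm:SV}
Let $t\ge1$. The relation $R$ is $t$-balanced if and only if, for each $a\notin R$, some
polynomial of degree at most $t$ over some commutative ring with identity vanishes on
$R$ and is nonzero at $a$. In that case $\NRD_n(R)=O(n^t)$.
\end{theorem}

Complementing all $r$ bits changes neither $\ell(R)$ nor $\NRD_n(R)$.

\section{Non-redundancy of symmetric predicates of large arity}\label{sec:large}

\subsection{The annihilator criterion}

\begin{definition}
A relation $R\subseteq\Bool^r$ is \emph{$t$-annihilated} over a field $\F$ if, for every
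$t$-set $J\subseteq[r]$, some multilinear polynomial over $\F$ of degree $t$ vanishes on
$R$ and has a nonzero coefficient at $\prod_{i\in J}x_i$.
\end{definition}

For symmetric $R$, one nonzero polynomial of degree $t$ that vanishes on $R$ suffices,
since its variables can be permuted. Theorem~\ref{thm:ann} will show that a
$t$-annihilated relation with $1\le t<r$ has saving at least $(r-t+1)/4$.

\begin{example}\label{ex:even}
Let $r\ge2$. If $R$ rejects all odd weights, then $x_1+\dots+x_r$ vanishes on $R$ over
$\F_2$, and the criterion gives a saving of $r/4$. For even $r$, the predicate with
accepted weights $2,4,\dots,r$ yields $\OR_{r/2}$ when its arguments are identified in
pairs. So the constant $1/4$ in the criterion cannot be raised above $1/2$.
\end{example}

Our main source of annihilators is the following product, familiar from the theory of
integral designs~\cite{GJ73}. Let $S,B\subseteq[r]$ be disjoint $b$-sets, let
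$\beta\colon S\to B$ be a bijection, and put
\begin{equation}\label{eq:P}
P_{S,\beta}(x):=\prod_{s\in S}\bigl(x_s-x_{\beta(s)}\bigr)\prod_{i\notin S\cup B}(1-x_i).
\end{equation}

\begin{lemma}\label{lem:P}
Over every field, $P_{S,\beta}$ has degree $r-b$, vanishes on all tuples of weight other
than $b$, and equals $1$ at the indicator vector of $S$. If $1\le b\le r/2$, then every
relation with no tuple of weight $b$ is $(r-b)$-annihilated.
\end{lemma}

\begin{proof}
If $P_{S,\beta}(x)\ne0$, then $x$ has exactly one $1$ in each pair $\{s,\beta(s)\}$ and
no other $1$. Thus $|x|=b$. The degree and the value at the indicator of $S$ can be read
from \eqref{eq:P}. Given an $(r-b)$-set $J$, take $S=[r]\setminus J$ and any $b$-set
$B\subseteq J$. The coefficient of $\prod_{i\in J}x_i$ in $P_{S,\beta}$ is then $\pm1$.
\end{proof}

\subsection{The saving is determined by the cube test}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:slice}]
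For the first part, we already know that $\alpha(R)\ge\ell(R)$. Let $b$ be the maximum
of $\min(w,r-w)$ over all rejected weights $w$. After complementing all bits if
necessary, $b$ itself is rejected. All weights from $b+1$ to $r-b-1$ are accepted. If
$r-2b-1\ge1$, then fixing $b$ arguments to $1$ and $b+1$ arguments to $0$ leaves
$\OR_{r-2b-1}$. In all cases, therefore,
\[
\ell(R)\ge r-2b-1 .
\]
If $b\ge1$, the first part of Theorem~\ref{thm:slice} gives
\[
r-\alpha(R)\ge\frac{b+1}4\ge\frac{r-\ell(R)+1}8 .
\]
If $b=0$, the set of rejected weights is $\{0\}$ or $\{0,r\}$. In the first case
$\ell(R)=\alpha(R)=r$. In the second, $\prod_{w=1}^{r-1}(|x|-w)$ captures both rejected
tuples over $\mathbb Q$, so $\ell(R)=\alpha(R)=r-1$.

For the second part, take $r_0\ge 2b$ as in Theorem~\ref{thm:slice}, which gives the
upper bound. Fixing $b$ arguments to $1$ leaves $\OR_{r-b}$, which gives the lower
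bound. Finally, $\ell(R)$ is an integer between $r-b$ and $r-b+\eps$.
\end{proof}

\subsection{Predicates with two rejected weights}

Table~\ref{tab:gap} compares Theorems~\ref{thm:degree} and~\ref{thm:slice} on the
predicates $R_{r,b}$. For instance, $R_{60,30}$ has non-redundancy $O(n^{53})$ but is
not even $54$-balanced. So $t$-balancedness is not necessary for an $O(n^t)$ bound, even
for symmetric predicates.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$r$ & $b$ & lower bound on $\alpha$ & new upper bound on $\alpha$ & $u$\\
\midrule
$60$ & $30$ & $30$ & $52.25$ & $55$\\
$840$ & $420$ & $420$ & $734.75$ & $833$\\
$r\ge r_0(6,\eps)$ & $6$ & $r-6$ & $r-6+\eps$ & $r-3$\\
$r\ge r_0(420,\eps)$ & $420$ & $r-420$ & $r-420+\eps$ & $r-7$\\
\bottomrule
\end{tabular}
\caption{Exponents for the predicate $R_{r,b}$, which rejects the weights $0$ and $b$.}
\label{tab:gap}
\end{table}

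\begin{corollary}\label{cor:gap}
For infinitely many $r$ there is a symmetric predicate $R$ of arity $r$ with
$u(R)\ge r-\log_2r$ and $\NRD_n(R)=O(n^{7r/8})$.
\end{corollary}

\begin{proof}
Take $b=\operatorname{lcm}(1,\dots,k)$ with $k\ge2$, and let $r=2b$ and $R=R_{r,b}$.
Every prime power dividing $b$ is at most $k$. The standard bound $b\ge2^{k-1}$ gives
$k\le\log_2r$, so $u(R)\ge r-\log_2r$ by Theorem~\ref{thm:degree}.
Theorem~\ref{thm:slice} gives $\NRD_n(R)=\tO(n^{7r/8-1/4})$.
\end{proof}

\begin{corollary}\label{cor:sets}
Let $b\ge1$, $0<\eps<1$ and $r\ge r_0(b,\eps)$. Let $A_1,\dots,A_m$ be $r$-subsets of
$[n]$, and let $X_1,\dots,X_m\subseteq[n]$ have arbitrary sizes. Suppose that
$A_i\subseteq X_j$ exactly when $i=j$, and that $|A_i\cap X_j|\ne r-b$ for all $i,j$.
Then $m=O(n^{r-b+\eps})$.
\end{corollary}

\begin{proof}
Place on each $A_i$ the constraint that rejects the weights $0$ and $b$. The indicator
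of $[n]\setminus X_j$ violates the $j$th constraint and no other. The instance is
therefore non-redundant, and Theorem~\ref{thm:slice} applies.
\end{proof}

\section{Upper Bound}\label{sec:upper}

We first turn a non-redundant instance into a system of vectors. We then prove a
combinatorial lemma about moving edges of a hypergraph into a small vertex set. The two
upper bounds combine these tools through two different rewriting procedures.

\subsection{Witness systems}

Let $V_1,\dots,V_r$ be disjoint sets of size $n$, with union $V$. An \emph{edge} is a
tuple $e=(e_1,\dots,e_r)$ in $V_1\times\dots\times V_r$. A map $\sigma\colon V\to\Bool$
acts on edges coordinatewise.

\begin{definition}
A \emph{witness system} for $R$ consists of a nonempty set $H$ of edges, a tuple
$a\in\Bool^r\setminus R$, and maps $\sigma_f\colon V\to\Bool$ for $f\in H$, such that
$\sigma_f(f)=a$ and $\sigma_f(e)\in R$ for all $e\in H\setminus\{f\}$.
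\end{definition}

Every nonempty subset of $H$ inherits a witness system. The next lemma is the usual
passage to a multipartite instance. It reduces our theorems to bounds on $|H|$.

\begin{lemma}\label{lem:partite}
If $\CSP(R)$ has a non-redundant instance with $n$ variables and $m\ge1$ constraints,
then $R$ has a witness system with parts of size $2n+2$ and at least $2^{-r}m$ edges.
\end{lemma}

\begin{proof}
Let each $V_i$ be a copy of the set of literals and constants, so that each constraint
is an edge. For a constraint $f$, choose an assignment that violates only $f$, and let
$\sigma_f$ evaluate literals and constants under it. Keep the edges $f$ with the most
frequent value of $\sigma_f(f)$.
\end{proof}

Fix a witness system and a field $\F$. For $v\in V$, define $\bx_v\in\F^H$ by
$\bx_v(f)=\sigma_f(v)$. Let $\delta_e\in\F^H$ be the unit vector at $e$. Since
$\sigma_f(e)=a$ holds exactly when $e=f$,
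\begin{equation}\label{eq:delta}
\delta_e=\prod_{i:\,a_i=1}\bx_{e_i}\prod_{i:\,a_i=0}(1-\bx_{e_i}).
\end{equation}

\begin{lemma}\label{lem:dichotomy}
Let $P$ be a polynomial over $\F$ of degree at most $t$ that vanishes on $R$. If
$P(a)\ne0$, then $|H|=O(n^t)$. If $P(a)=0$, then $P(\bx_{e_1},\dots,\bx_{e_r})=0$ for
every $e\in H$.
\end{lemma}

\begin{proof}
The entry of $P(\bx_{e_1},\dots,\bx_{e_r})$ at $f$ is $P(\sigma_f(e))$, so this vector
equals $P(a)\delta_e$. If $P(a)\neq0$, then the $O(n^t)$ products of at most $t$ vectors
$\bx_v$ span $\F^H$.
\end{proof}

\subsection{Movable and rigid sets}

\begin{definition}
Let $G$ be a set of edges and let $U\subseteq V$. A set $T\subseteq[r]$ is
\emph{movable} if for every $e\in G$ there is $e'\in G$ such that
\[
e'_i\in U\quad(i\in T),\qquad e'_i=e_i\quad(i\notin T).
\]
A set $K\subseteq[r]$ is \emph{rigid} if it has no nonempty movable subset.
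\end{definition}

A union of movable sets is movable, because the moves can be performed one after
another. Subsets of rigid sets are rigid. The empty set is both movable and rigid.

\begin{lemma}\label{lem:move}
Fix $r$ and $0<\eta<1$, and let $n$ be sufficiently large. For every nonempty set $H$ of
edges there are $G\subseteq H$ and $U\subseteq V$ with the following properties.
\begin{enumerate}
\item[(a)] $|H|=\tO(|G|)$ and $|U|=\tO(n^{1-\eta})$.
\item[(b)] Fewer than $2^{-r}|G|$ edges of $G$ have a vertex in $U$.
\item[(c)] Every rigid set $K$ satisfies $|G|\le n^{\,r-(1-\eta)|K|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $T\subseteq[r]$, the \emph{$T$-fibers} of a set of edges are its equivalence classes
under agreement outside $T$.

\emph{Making the fibers regular.}
For each $e\in H$ and each $T$, round the size of the $T$-fiber of $H$ containing $e$ up
to a power of two. There are at most $\lambda:=(r\log_2n+2)^{2^r}$ possible lists of
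rounded sizes. Let $(d_T)_{T\subseteq[r]}$ be the most frequent list, and let $H_1$ be
the set of edges with that list. Then $|H_1|\ge|H|/\lambda$ and $d_\emptyset=1$. Each
$T$-fiber of $H$ that meets $H_1$ has more than $d_T/2$ edges. So at most $2|H|/d_T$
such fibers exist.

Put $\Lambda:=2^{r+2}\lambda$. Starting from $H_1$, repeatedly delete a $T$-fiber of the
current set that has fewer than $d_T/\Lambda$ edges, for any $T$. Each fiber is emptied
at most once. The number of deleted edges is therefore at most
\[
\sum_{T\subseteq[r]}\frac{2|H|}{d_T}\cdot\frac{d_T}{\Lambda}
=\frac{|H|}{2\lambda}\le\frac{|H_1|}2 .
\]
Let $G$ be what remains. Then $|G|\ge|H|/(2\lambda)$, and every $T$-fiber of $G$ has
between $d_T/\Lambda$ and $d_T$ edges.

\emph{Choosing $U$.}
Put $\rho:=n^{-\eta}$. Call a nonempty set $T$ \emph{heavy} if $d_T\ge\rho^{-|T|}$. Let
$T$ be an inclusion-minimal heavy set. For nonempty $A\subseteq T$, minimality and
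$d_\emptyset=1$ give $d_{T\setminus A}\le\rho^{-|T\setminus A|}$. Hence
\begin{equation}\label{eq:spread}
d_{T\setminus A}\le\rho^{|A|}d_T\qquad\text{for all }A\subseteq T.
\end{equation}
Let $U_0$ contain each vertex independently with probability $\rho$. Fix a $T$-fiber
$\Phi$ of $G$, and let $\xi$ count the edges $e\in\Phi$ with $e_i\in U_0$ for all
$i\in T$. Then $\E\xi=|\Phi|\rho^{|T|}$. For $A\subseteq T$, at most
$|\Phi|d_{T\setminus A}$ ordered pairs in $\Phi$ agree, within $T$, exactly on $A$. By
\eqref{eq:spread},
\[
\E\xi^2\le\sum_{A\subseteq T}|\Phi|\,d_{T\setminus A}\,\rho^{2|T|-|A|}
\le2^r|\Phi|\,d_T\,\rho^{2|T|}\le2^r\Lambda\,(\E\xi)^2 .
\]
The Cauchy--Schwarz inequality gives $\Pr[\xi>0]\ge1/(2^r\Lambda)$.

Let $U$ be the union of $M:=\lceil2^r\Lambda(r+1)\ln n\rceil$ independent copies of
$U_0$. The probability that no edge of $\Phi$ has all its $T$-coordinates in $U$ is at
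most $n^{-r-1}$. There are at most $2^rn^r$ pairs $(T,\Phi)$. So, with probability at
least $1-2^r/n$, every minimal heavy set is movable.

The expected size of $U$ is at most $rM\rho n$. The expected number of edges of $G$ with
a vertex in $U$ is at most $rM\rho|G|$. By Markov's inequality, each quantity exceeds
three times its stated bound with probability at most $1/3$. For large $n$ we can
therefore fix $U$ so that neither does and every minimal heavy set is movable. Since $M$
is polylogarithmic in $n$, this proves (a) and (b).

Finally, a rigid set $K$ contains no minimal heavy set, so $d_K\le n^{\eta|K|}$. There
are at most $n^{r-|K|}$ different $K$-fibers, which proves (c).
\end{proof}

\subsection{Proof of the annihilator criterion}

We start from the product \eqref{eq:delta} and trade its factors for vertices of $U$.
Before each trade, the coordinates that have already been given up are moved into $U$.
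This prevents their original factors from coming back.

\begin{theorem}\label{thm:ann}
Let $1\le t<r$, and let $R\subseteq\Bool^r$ be $t$-annihilated over a field $\F$. Then
$\NRD_n(R)=\tO\bigl(n^{\,r-(r-t+1)/4}\bigr)$.
\end{theorem}

\begin{proof}
Take a witness system with edge set $H$, and apply Lemma~\ref{lem:move} with
$\eta=1/2$. By Lemmas~\ref{lem:partite} and~\ref{lem:move}(a), it suffices to bound
$|G|$. All vectors below belong to the witness system on $G$.

For each $t$-set $J$, let $P_J$ be a polynomial as in the definition of a
$t$-annihilated relation. If some $P_J(a)$ is nonzero, then $|G|=O(n^t)$ by
Lemma~\ref{lem:dichotomy}. This is enough, because $t<r$ implies $t\le r-(r-t+1)/4$. So
assume that $P_J(a)=0$ for all $J$.

For $v\in V_i$, put $\bz_v=\bx_v$ if $a_i=1$, and $\bz_v=1-\bx_v$ otherwise. Then
$\delta_e=\prod_{i\in[r]}\bz_{e_i}$. Complementing variables changes the top-degree
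coefficients of a multilinear polynomial only by signs. So
Lemma~\ref{lem:dichotomy} gives, for all $e\in G$ and all $t$-sets $J$,
\begin{equation}\label{eq:rel}
\prod_{i\in J}\bz_{e_i}\in
\spn\Bigl\{\prod_{i\in I}\bz_{e_i}:\ I\subseteq[r],\ |I|\le t,\ I\ne J\Bigr\}.
\end{equation}

Let $K$ be an inclusion-maximal rigid set. For $i\notin K$, the set $K\cup\{i\}$ has a
nonempty movable subset, and that subset must contain $i$. Taking unions, we obtain
\begin{equation}\label{eq:cover}
\text{for every }D\subseteq[r]\setminus K\text{ there is a movable }T
\text{ with }D\subseteq T\subseteq D\cup K.
\end{equation}

A \emph{product of level $d$} is an expression
\begin{equation}\label{eq:level}
\prod_{i\notin D}\bz_{e_i}\prod_{v\in C}\bz_v,
\qquad e\in G,\quad D\subseteq[r]\setminus K,\quad |D|=d,\quad C\subseteq U,\quad|C|\le d.
\end{equation}
Each $\delta_e$ is a product of level $0$. We claim that a product of level
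$d\le r-t-|K|$ is a linear combination of products of higher levels.

Consider such a product \eqref{eq:level}. The bound on $d$ lets us choose a $t$-set $J$
disjoint from $D\cup K$. Take $T$ from \eqref{eq:cover}, and let $e'\in G$ be obtained
from $e$ by moving $T$ into $U$. Since $J\cap T=\emptyset$, the edges $e$ and $e'$ agree
on $J$. Apply \eqref{eq:rel} to $e'$ and $J$. This expresses \eqref{eq:level} as a
linear combination of the vectors
\[
\prod_{i\notin D\cup J}\bz_{e_i}\;\prod_{i\in I}\bz_{e'_i}\;\prod_{v\in C}\bz_v,
\qquad |I|\le t,\quad I\ne J .
\]
There are three kinds of indices $i\in I$.
\begin{itemize}
\item If $i\in J$, then $e'_i=e_i$, and the factor $\bz_{e_i}$ is restored.
\item If $i\in T$, then $e'_i\in U$.
\item If $i\notin J\cup T$, then $e'_i=e_i$ and $i\notin D\cup J$. This factor already
occurs in the first product, so it can be dropped.
\end{itemize}
The vector thus has the form \eqref{eq:level} with the same edge $e$ and with
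\[
D'=D\cup(J\setminus I),\qquad C'=C\cup\{e'_i:i\in I\cap T\}.
\]
From $|I|\le|J|$ and $I\ne J$ we get $J\setminus I\ne\emptyset$ and
$|I\cap T|\le|I\setminus J|\le|J\setminus I|$. Hence $|D'|>d$ and $|C'|\le|D'|$. Also
$D'$ avoids $K$. This proves the claim.

Levels are at most $r$, so repeated use of the claim terminates. It shows that $\F^G$ is
spanned by products of level at least $r-t+1-|K|$. There are at most
$2^rn^{r-d}(|U|+1)^d=\tO(n^{r-d/2})$ distinct vectors of level $d$. Together with
Lemma~\ref{lem:move}(c), this gives the two bounds
\[
|G|=\tO\bigl(n^{\,r-(r-t+1-|K|)/2}\bigr)\qquad\text{and}\qquad|G|\le n^{\,r-|K|/2}.
\]
Their geometric mean is the bound in the theorem.
\end{proof}

Theorem~\ref{thm:ann-intro} is a special case. By Lemma~\ref{lem:P}, so is the first
part of Theorem~\ref{thm:slice}.

\subsection{One forbidden weight in large arity}

For $t=r-b$, the procedure above guarantees only about $b$ trades, so $U$ has to be very
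small. The polynomials \eqref{eq:P} allow us to choose which factors may be given up.
Vertices of $U$ can then be kept once they are gained, and the number of trades grows
with $r$. A small gain from each trade is now enough.

\begin{proof}[Proof of Theorem~\ref{thm:slice}, second part]
Put
\[
\eta:=\frac{\eps}{2b},\qquad N:=2b+\Bigl\lceil\frac b\eta\Bigr\rceil .
\]
By Ramsey's theorem there is $r_0\ge 2b$ with the following property. If the subsets of
size at most $b$ of a set with at least $r_0-b$ elements are colored with $2^{2^b}$
colors, then there is an $N$-set within which the color of each such subset depends only
on its size. Let $r\ge r_0$.

Take a witness system with edge set $H$, and apply Lemma~\ref{lem:move} with this
$\eta$. It suffices to prove $|G|=\tO(n^{r-b+\eps/2})$. We work with the witness system
on $G$, over $\F=\mathbb Q$.

Two cases are immediate. If $|a|=b$, then $|G|=O(n^{r-b})$ by Lemmas~\ref{lem:P}
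and~\ref{lem:dichotomy}. If some $b$-set is rigid, then $|G|\le n^{r-b+\eps/2}$ by
Lemma~\ref{lem:move}(c). So assume that $|a|\ne b$ and that every rigid set has fewer
than $b$ elements.

Put $\by_v:=1-\bx_v$. For $e\in G$ and $S\subseteq[r]$, define
\[
Y(e,S):=\prod_{i\notin S}\by_{e_i},\qquad
\mathcal Y_S:=\spn\{Y(e,S):e\in G\}.
\]
Since $|a|\neq b$, every $P_{S,\beta}$ vanishes at $a$. Expand it using
$\bx_{e_s}-\bx_{e_{\beta(s)}}=\by_{e_{\beta(s)}}-\by_{e_s}$. By
Lemma~\ref{lem:dichotomy}, for every $e\in G$ and every bijection $\beta\colon S\to B$
between disjoint $b$-sets,
\begin{equation}\label{eq:swap}
\sum_{T\subseteq S}(-1)^{|T|}\,Y\bigl(e,(S\setminus T)\cup\beta(T)\bigr)=0 .
\end{equation}

\emph{Step 1: there is a rigid set $K$ with $\dim\mathcal Y_K\ge2^{-r}|G|$.}
Expanding \eqref{eq:delta} in the vectors $\by_v$ shows that the $2^r$ spaces
$\mathcal Y_K$ together span $\F^G$. Choose $K$ with $\dim\mathcal Y_K\ge2^{-r}|G|$.
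Suppose that $K$ has a nonempty movable subset. Moving it into $U$ does not change
$Y(e,K)$, so $\mathcal Y_K$ is spanned by the vectors $Y(e',K)$ for which $e'$ has a
vertex in $U$. This contradicts Lemma~\ref{lem:move}(b). So $K$ is rigid, and $|K|<b$.

\emph{Step 2: there is an $N$-set $L\subseteq[r]\setminus K$ such that every $b$-set
$S\subseteq K\cup L$ has a movable subset containing $S\cap L$.}
Color each $A\subseteq[r]\setminus K$ of size at most $b$ by the family
\[
\{K'\subseteq K:\ K'\cup A\text{ is movable}\},
\]
and let $L$ be the $N$-set given by the choice of $r_0$. A $b$-set $S\subseteq K\cup L$
is not rigid. It therefore contains a nonempty movable set $K'\cup A$ with
$K'\subseteq K$ and $A\subseteq L$. Since $K$ is rigid, $A\ne\emptyset$. By the choice
of $L$, the set $K'\cup A'$ is movable for every $A'\subseteq S\cap L$ with $|A'|=|A|$.
The union of these sets is $K'\cup(S\cap L)$, as required.

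\emph{Step 3: $\dim\mathcal Y_S=\tO(n^{r-2b})$ for every $b$-set $S\subseteq K\cup L$.}
For such a set $S$ and for $e\in G$, let
\[
\operatorname{out}(e,S):=\{i\in L\setminus S:\ e_i\notin U\}.
\]
Suppose that $|\operatorname{out}(e,S)|\ge b$. Choose a $b$-set
$B\subseteq\operatorname{out}(e,S)$ and a bijection $\beta\colon S\to B$. By Step 2,
some $e'\in G$ agrees with $e$ outside $S$ and has $e'_i\in U$ for all $i\in S\cap L$.
Write $S_T:=(S\setminus T)\cup\beta(T)$. Applying \eqref{eq:swap} to $e'$ gives
\[
Y(e,S)=Y(e',S)=-\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|}\,Y(e',S_T).
\]
Each $S_T$ is again a $b$-subset of $K\cup L$. The coordinates of $T\cap L$ carry
vertices of $U$ in $e'$, so
\[
\operatorname{out}(e',S_T)=\operatorname{out}(e,S)\setminus\beta(T).
\]
This set is strictly smaller than $\operatorname{out}(e,S)$. By induction, every
$Y(e,S)$ lies in the span of the vectors $Y(e^*,S^*)$ with $e^*\in G$, with $S^*$ a
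$b$-subset of $K\cup L$, and with $|\operatorname{out}(e^*,S^*)|<b$.

Each of these vectors is a product of $r-b$ factors $\by_v$, and at least $N-2b$ of the
factors have $v\in U$. The number of such products is at most
\[
4^r\,n^{\,r-b-(N-2b)}\,|U|^{N-2b}
=\tO\bigl(n^{\,r-b-\eta(N-2b)}\bigr)=\tO(n^{r-2b}),
\]
because $\eta(N-2b)\ge b$. This completes Step 3.

To finish, fix a $b$-set $S$ with $K\subseteq S\subseteq K\cup L$. Then
\[
Y(e,K)=Y(e,S)\prod_{i\in S\setminus K}\by_{e_i},
\]
and the last product takes at most $n^b$ values. Steps 1 and 3 now give
\[
|G|\le2^r\dim\mathcal Y_K\le2^rn^b\dim\mathcal Y_S=\tO(n^{r-b}).\qedhere
\]
\end{proof}

\section{The Exponent Certified by Balancedness}\label{sec:degree}

It remains to find the least degree that captures all rejected tuples of $R_{r,b}$. The
all-zero tuple is the difficult one. Both directions use Lucas's theorem on binomial
coefficients modulo a prime.

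\begin{proof}[Proof of Theorem~\ref{thm:degree}]
\emph{Lower bound.}
The integers $\binom b1,\dots,\binom bq$ have no common prime factor. Indeed, let $p$ be
a prime, and let $p^k$ be the largest power of $p$ dividing $b$, possibly $1$. Then
$p^k\le q$, and Lucas's theorem gives $\binom b{p^k}\equiv b/p^k\not\equiv0\pmod p$. So
there are integers $c_i$ with $\sum_{i=1}^qc_i\binom bi=1$. Put
\[
\phi(x):=1-\sum_{i=1}^qc_i\binom{|x|}{i}.
\]
On $\Bool^r$, the function $\binom{|x|}i$ is the $i$th elementary symmetric polynomial.
Thus $\phi$ has integer coefficients and degree at most $q$. It equals $1$ at $0^r$ and
vanishes on all tuples of weight $b$.

Let $P$ be a polynomial of degree less than $r-q$, over any commutative ring with
identity, that vanishes on $R_{r,b}$. Then $\phi P$ vanishes at every tuple other than
$0^r$. Each monomial of $\phi P$ omits some variable, so
\[
0=\sum_{x\in\Bool^r}(-1)^{|x|}\phi(x)P(x)=P(0^r).
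\]
Hence $P$ does not capture $0^r$. By Theorem~\ref{thm:SV}, $u(R_{r,b})\ge r-q$.

\emph{Upper bound.}
By Lemma~\ref{lem:P}, each tuple of weight $b$ is captured in degree $r-b\le r-q$. To
capture $0^r$, let $p$ be the prime dividing $q$, and put $s:=b+q-1\le r$. Define
$g\colon\Bool^s\to\F_p$ to be $1$ at $0^s$, to be $(-1)^{b+1}$ on tuples of weight $b$,
and to be $0$ elsewhere. By M\"obius inversion, the coefficient of each monomial of
degree $j$ in the multilinear polynomial for $g$ is
\[
(-1)^j\Bigl(1-\binom jb\Bigr).
\]
Since $q$ divides $b$, Lucas's theorem gives $\binom jb\equiv1\pmod p$ for
$b\le j\le s$. So $g$ has degree at most $b-1$. The polynomial
\[
g(x_1,\dots,x_s)\prod_{i>s}(1-x_i)
\]
vanishes on $R_{r,b}$, equals $1$ at $0^r$, and has degree at most
$b-1+r-s=r-q$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For symmetric predicates, the cube test gives the saving $r-\alpha(R)$ up to a factor of
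$8$, while the saving certified by balancedness can be only logarithmic in the true one.
The gain comes from polynomials that vanish on the predicate without capturing the
violated tuple.

Several questions remain. First, we do not know whether the $\eps$ in
Theorem~\ref{thm:slice} can be removed. The Frankl--F\"uredi theorem suggests the
exponent $r-b$ for all $r\ge2b$. Second, the best constant in the annihilator criterion
lies between $1/4$ and $1/2$, by Theorem~\ref{thm:ann} and Example~\ref{ex:even}. Third,
for predicates that reject weights near both $0$ and $r$, we determine the saving only
up to a constant factor. In particular, our bounds do not improve on $O(n^3)$ for the
two exceptional arity-$5$ predicates of~\cite{SV26}. Finally, balancedness comes with a
polynomial-time algorithm that finds a small equivalent subinstance, whereas our proofs
only show that one exists. It would be useful to have such an algorithm for the new
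bounds.

\end{document}
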